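\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Global convergence of the double obstacle Allen--Cahn flow\\ and its second-order convex splitting in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kurdyka--\L ojasiewicz (KL) analysis of convex splitting for nonsmooth phase-field energies is usually carried out after spatial discretization. In function space the double obstacle energy is not analytic, and Simon's theorem does not apply to it. We prove that this energy nevertheless has the KL property at every critical point, on every flat two-dimensional torus and every rectangle, and for every interface width. Nothing is assumed about the free boundary. As a consequence, every solution of the double obstacle Allen--Cahn equation on these domains converges to a single equilibrium. So do the iterates of the boosted second-order convex splitting algorithm of Shen, Shang and Sun, without spatial discretization. The proof shows that only one-dimensional equilibria have degenerate free boundary points, and that near any other equilibrium the energy reduces to a function definable in an o-minimal structure. A conditional convergence theorem for the Cahn--Hilliard equation also follows.
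\end{abstract}

\paragraph{MSCodes.} 35B40, 35R35, 35K85, 65K10, 03C64.

\section{Introduction}
This paper concerns the nonconvex and nonsmooth problem
\begin{equation}\label{eq:E}
\min_{u\in X}E(u)=H(u)+F(u),\quad H(u)=\frac12\int_\Omega|\nabla u|^2+I_K(u),\quad F(u)=\frac1{2\epsilon^2}\int_\Omega(1-u^2).
\end{equation}
Here $X=L^2(\Omega)$, $\epsilon>0$, and $I_K$ is the indicator function of $K=\{u\in H^1(\Omega):|u|\le1\}$. The domain $\Omega$ is a flat two-dimensional torus (periodic conditions) or a rectangle (Neumann conditions). The function $H$ is proper, closed and convex, and $f=\nabla F$ is Lipschitz continuous. The functional $E$ is the Ginzburg--Landau energy with the double obstacle potential \cite{BE}. Its subgradient flow
\begin{equation}\label{eq:AC}
u'(t)\in-\partial H(u(t))-f(u(t))
\end{equation}
is the double obstacle Allen--Cahn equation \cite{CE}.

Treating $H$ by BDF2 and $F$ by the Adams--Bashforth formula gives a second-order convex splitting of \eqref{eq:AC}. Shen, Shang and Sun \cite{SSS} equipped this scheme with a preconditioner and a line search. They proved convergence of the whole sequence for nonsmooth $H$, when $X$ is finite-dimensional and the KL property holds. They also suggested a \L ojasiewicz inequality in Banach spaces as a route to the continuous flow. For \eqref{eq:E}, that inequality is the main difficulty. A piecewise linear discretization of $E$ is a quadratic function on a polytope, and so it is a KL function. This gives no information about $E$ itself.

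For analytic potentials, convergence to equilibrium goes back to Simon \cite{Si}. His method extends to the Cahn--Hilliard equation \cite{RH} and its second-order time discretization \cite{AMPV}. It also covers the logarithmic potential \cite{AW}, whose equilibria stay away from $\pm1$. Without analyticity, bounded solutions can fail to converge, both for smooth semilinear equations on a disc \cite{PR} and for nonlocal flows with piecewise linear nonlinearity \cite{PP}.

For obstacle problems, the closest work is by Colombo, Spolaor and Velichkov \cite{CSV}. They prove constrained \L ojasiewicz inequalities for convex obstacle problems. They also treat nonconvex problems near critical points that solve the \emph{unconstrained} equation. In other settings one can use monotonicity in time \cite{AE}, or an explicit list of the equilibria on an interval \cite{ARS}. The critical points of \eqref{eq:E} form continua and have unknown contact sets, possibly with singular free boundaries. To our knowledge, convergence of general solutions of \eqref{eq:AC} has remained open in dimension two and higher.

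We make three contributions. First, we show that a critical point of \eqref{eq:E} either depends on one variable, or has a free boundary made of finitely many analytic curves and nondegenerate isolated points. The proof combines Modica's gradient bound \cite{Mo} with the monotonicity formulas of Weiss \cite{We} and Monneau \cite{Mon}. Second, we prove that $E$ has the KL property at every critical point (Theorem \ref{thm:KL}). Under perturbation, an isolated contact point opens into a small ellipse whose energy contains a logarithm. We therefore replace Simon's analytic reduction by a reduction to the o-minimal structure $\R_{\rm an,exp}$. Third, we deduce that all solutions of \eqref{eq:AC} converge, as do the iterates of the algorithm of \cite{SSS} in $L^2(\Omega)$ (Theorem \ref{thm:conv}). For the Cahn--Hilliard equation we obtain convergence under a condition on one limit point.

Section \ref{sec:pre} collects the tools and states the algorithm. Section \ref{sec:KL} proves the KL property, and Section \ref{sec:conv} derives global convergence. Section \ref{sec:end} describes what remains open.

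\section{Analytical tools and the algorithm}\label{sec:pre}
\subsection{Preliminary}
Our class of domains is invariant under dilations, so we rescale space and time to make $\epsilon=1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $X$. Then $\partial E(u)=\partial H(u)-u$, and
\begin{equation}\label{eq:semi}
E(z)\ge E(u)+\langle\xi,z-u\rangle-\tfrac12\|z-u\|^2\qquad\text{for }\xi\in\partial E(u),\ z\in X.
\end{equation}
For $|m|<|\Omega|$, let $E_m=E+I_{\{\int u=m\}}$. Since $m$ is interior to $\{\int u:u\in K\}$, the Lagrange multiplier rule gives $\partial E_m(u)=\partial E(u)+\R$ on the constraint set.

\begin{definition}[KL property]
A function $g$ has the \emph{KL property} at a critical point $\bar u$ if there are $e_0>0$, a neighborhood of $\bar u$, and a continuous concave function $\psi$ on $[0,e_0)$, with $\psi(0)=0$ and $\psi'$ continuous and positive on $(0,e_0)$, such that
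\[
\psi'\bigl(g(u)-g(\bar u)\bigr)\dist(0,\partial g(u))\ge1
\]
for all $u$ in the neighborhood with $0<g(u)-g(\bar u)<e_0$. The \emph{exponent} is $\theta\in[0,1)$ if one can take $\psi(e)=ce^{1-\theta}$.
\end{definition}

``Definable'' will mean definable in $\R_{\rm an,exp}$. This structure contains the logarithm and the restrictions to compact cubes of functions analytic near them, and it is o-minimal \cite{DMM}. Infima of definable families are definable. A definable $C^1$ function on an open subset of $\R^N$ has the KL property \cite{Ku,ABRS}. If it is subanalytic, it has an exponent \cite{BDL}.

We use three classical facts about the obstacle problem, stated on a torus $\T$.

\smallskip\noindent
\textbf{(O1) Regularity} \cite[Chapter 1]{Fr}. If $p\in\partial E(u)\cap L^\infty$, then $u\in W^{2,r}(\T)$ for all $r<\infty$, and
\begin{equation}\label{eq:EL}
-\Delta u-u+\nu=p,\qquad \nu=(u+p)\chi_{\{|u|=1\}},\qquad u\nu\ge0.
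\end{equation}
Thus, near the contact set $\{u=s\}$ with $s=\pm1$, the function $v=1-su$ solves
\begin{equation}\label{eq:ob}
v\ge0,\qquad \Delta v+\kappa v=\varphi\,\chi_{\{v>0\}}
\end{equation}
with $\kappa=1$ and $\varphi=1+sp$.

\smallskip\noindent
\textbf{(O2) The free boundary} \cite{Ca,FGS,KN}. Let $v$ solve \eqref{eq:ob} with $\kappa$ constant and $\varphi>0$ analytic. Each $x_0\in\partial\{v>0\}$ is regular or singular. Near a \emph{regular} point, $\{v=0\}$ is the closed region on one side of an analytic arc, and $v$ is analytic up to the arc on the other side. At a \emph{singular} point,
\[
v(x_0+x)=\tfrac12\mathsf Ax\cdot x+o(|x|^2),\qquad \nabla v(x_0+x)=\mathsf Ax+o(|x|),
\]
where $\mathsf A$ is positive semidefinite and $\tr\mathsf A=\varphi(x_0)$. We call a singular point \emph{degenerate} if $\mathsf A$ has rank one. Otherwise it is an isolated zero of $v$.

\smallskip\noindent
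\textbf{(O3) Nondegeneracy} \cite{Ca}. If $v(x_0)>0$ and $\varphi-\kappa v\ge c>0$ on $B_r(x_0)$, then $\sup_{B_r(x_0)}v\ge cr^2/4$. In particular, let solutions $v_k$ converge uniformly to $v$, with $\kappa_k$ bounded and $\varphi_k\ge c$. Then $v_k$ eventually vanishes on each compact subset of the interior of $\{v=0\}$.

\subsection{Algorithm and energy decay}
We take the algorithm of \cite{SSS} with its line search for nonsmooth energies. Let $M$ be a bounded, self-adjoint, positive semidefinite operator on $X$. Fix $\delta t$ and $\bar\lambda\ge0$ with
\begin{equation}\label{eq:steps}
0<\delta t<\frac23,\qquad (1+\bar\lambda)^2<\frac{10-6\delta t}{2+3\delta t}.
\end{equation}
Start from $u^{-1}=u^0\in K$, and let $\hat u^n$ be either $u^n$ or $\frac43u^n-\frac13u^{n-1}$. The point $y^n$ is the unique solution of
\begin{equation}\label{eq:alg1}
0\in\frac2{3\delta t}(3y^n-4u^n+u^{n-1})+M(y^n-\hat u^n)+\partial H(y^n)+2f(u^n)-f(u^{n-1}).
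\end{equation}
With $d^n=y^n-u^n$, the line search may return any point satisfying
\begin{equation}\label{eq:alg2}
u^{n+1}=y^n+\lambda_nd^n,\qquad 0\le\lambda_n\le\bar\lambda,\qquad E(u^{n+1})\le E(y^n).
\end{equation}
The next estimate is a form of \cite[Lemma 5]{SSS}. Its proof does not depend on the dimension of $X$.

\begin{lemma}\label{lem:decay}
There are $c_0,c,C>0$ such that $A_n=E(y^n)+c_0\|d^n\|^2+\frac56\|d^n\|_M^2$ and $\delta_n=\|d^n\|+\|d^{n-1}\|$ satisfy
\[
A_{n-1}-A_n\ge c\,\delta_n^2,\qquad \dist(0,\partial E(y^n))+\|y^n-y^{n-1}\|\le C\delta_n\qquad(n\ge1).
\]
\end{lemma}
\begin{proof}
Put $d=d^n$ and $e=u^n-u^{n-1}=(1+\lambda_{n-1})d^{n-1}$. Test \eqref{eq:alg1} with $d$. The convexity of $H$, the Lipschitz bound on $f$ and Young's inequality give
\[
E(y^n)+\Bigl(\frac5{3\delta t}-1\Bigr)\|d\|^2+\frac56\|d\|_M^2\le E(u^n)+\Bigl(\frac1{3\delta t}+\frac12\Bigr)\|e\|^2+\frac16\|e\|_M^2 .
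\]
By \eqref{eq:steps}, $(1+\bar\lambda)^2<5$, and we can choose $c_0$ with $(1+\bar\lambda)^2(\frac1{3\delta t}+\frac12)<c_0<\frac5{3\delta t}-1$. Since $E(u^n)\le E(y^{n-1})$, the first inequality follows. The second follows directly from \eqref{eq:alg1} and $y^n-y^{n-1}=d^n+\lambda_{n-1}d^{n-1}$.
\end{proof}

\section{The KL property of the double obstacle energy}\label{sec:KL}
Until Theorem \ref{thm:KL}, the domain is a flat torus $\T$.

\subsection{The structure of critical points}
We call a critical point \emph{planar} if, in suitable orthonormal coordinates, it equals $U(x_1)$ with $U'^2+U^2=1$. It then consists of finitely many \emph{layers} of width $\pi$, on which $U=\pm\cos(x_1-t_i)$. Consecutive layers either touch or are separated by a \emph{plateau}, on which $U=\pm1$. The constants $\pm1$ are included.

\begin{proposition}\label{prop:structure}
A critical point of $E$ is planar or has no degenerate point.
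\end{proposition}
\begin{proof}
Let $u$ be critical, $N=\{|u|<1\}$ and $Z=1-u^2-|\nabla u|^2$. The function $Z$ is continuous and vanishes outside $N$.

\emph{Step 1: $Z\ge0$, and $Z>0$ on $N$ unless $u$ is planar.} We follow \cite{Mo,CGS}. On $N\cap\{\nabla u\ne0\}$, set $\mathbf n=\nabla u/|\nabla u|$ and $\mathbf b=2u\nabla u/|\nabla u|^2$. From $\Delta u=-u$ we get $\Delta Z=2u^2-2|D^2u|^2$ and $\mathbf b\cdot\nabla Z=-4u(u+D^2u\,\mathbf n\cdot\mathbf n)$. Hence
\begin{equation}\label{eq:Z}
\Delta Z+\mathbf b\cdot\nabla Z=-2\,|D^2u+u\,\mathbf n\otimes\mathbf n|^2\le0 .
\end{equation}
A negative minimum of $Z$ can be attained only in $N\cap\{\nabla u\neq0\}$. By the strong maximum principle, $Z$ would then be a negative constant on $\T$. This fails at a maximum of $u$, so $Z\ge0$.

Suppose that $Z$ vanishes at a point of $N$. The same principle gives $Z=0$ on that component of $N$. Then \eqref{eq:Z} gives $D^2(\arccos u)=0$ there. After lifting to $\R^2$ and choosing coordinates, we have $u=\cos x_1$ on the strip $0\le x_1\le\pi$. The line $x_1=\pi/2$ is not dense in $\T$, because $u\not\equiv0$. So the lines $x_1=\text{const}$ are closed in $\T$. Integration over them gives the Hamiltonian identity (cf.\ \cite{Gui})
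\[
\frac{d}{dx_1}\oint\bigl(Z+2(\partial_2u)^2\bigr)\,dx_2=-2\oint\partial_1u\,(\Delta u+u)\,dx_2=0 ,
\]
where we used $\nabla u=0$ outside $N$. The integrand on the left is nonnegative and vanishes on the strip. It therefore vanishes everywhere, and $u$ is planar.

From now on suppose that $Z>0$ on $N$ and that the origin is a degenerate point. We may assume that $v=1-u$ satisfies $v=\frac12x_2^2+o(|x|^2)$ and $\nabla v=(0,x_2)+o(|x|)$. Note that $Z=2v-v^2-|\nabla v|^2$.

\emph{Step 2: $\int_{B_r}Z\le Cr^6$.} Put $v_r(x)=r^{-2}v(rx)$ and
\[
I(r)=\int_{B_1}v_r,\qquad S(r)=\int_{\partial B_1}v_r^2,\qquad \mathcal W(r)=\int_{B_1}|\nabla v_r|^2+2I(r)-2S(r).
\]
As $r\to0$, these tend to $\pi/8$, $3\pi/16$ and $\pi/8$, respectively. The function $w_r=r\,\frac{d}{dr}v_r=x\cdot\nabla v_r-2v_r$ is bounded on $B_1$ and vanishes on $\{v_r=0\}$. Elsewhere $1-\Delta v_r=r^2v_r$. Integration by parts gives
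\[
r\mathcal W'=2\int_{\partial B_1}w_r^2+2r^2\int_{B_1}v_rw_r\ge-Cr^2,\qquad rS'=2(\mathcal W-I)+O(r^2).
\]
Thus $\mathcal W\ge\pi/8-Cr^2$. Since $v-|x|^2/4$ is superharmonic and vanishes at $0$, we have $I\le\pi/8$. It follows that $rS'\ge-Cr^2$, so $S\ge3\pi/16-Cr^2$. Consequently
\[
r^{-4}\int_{B_r}Z=4I-2S-\mathcal W+O(r^2)\le\frac\pi2-\frac{3\pi}8-\frac\pi8+Cr^2=Cr^2 .
\]

\emph{Step 3: $\int_{B_r}Z\ge cr^{11/2}$.} Consider the triangle $\{|x_1|\le2x_2,\ 0<x_2\le r_0\}$. For small $r_0$ it lies in $N\cap\{\nabla u\ne0\}$, and on it $\mathbf b=(0,-2/x_2)+o(1/x_2)$. The function $\beta=x_2^{-1/2}(x_2^2-x_1^2/4)^2$ satisfies $|\nabla\beta|\le Cx_2^{5/2}$ there, and
\[
\Delta\beta-\frac2{x_2}\partial_2\beta=\frac34x_2^{3/2}+\frac{15}8x_1^2x_2^{-1/2}+\frac7{64}x_1^4x_2^{-5/2}.
\]
Hence $\Delta\beta+\mathbf b\cdot\nabla\beta>0$ if $r_0$ is small. The function $\beta$ vanishes on the lateral sides and tends to zero at the vertex, while $Z$ is bounded away from zero on the top side. For small $c>0$, the function $Z-c\beta$ is therefore nonnegative on the boundary. By \eqref{eq:Z} it has no interior minimum. So $Z\ge c\beta$ in the triangle, which proves the claim.

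Steps 2 and 3 contradict each other as $r\to0$.
\end{proof}

\subsection{Reduction to finite dimensions}
Let $Y$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $2$. It is a finite-dimensional space of trigonometric polynomials and contains the constants. Let $\Pi$ be the orthogonal projection onto $Y$. Then $\cL=-\Delta-1+2\Pi\ge1$. Define
\begin{equation}\label{eq:g}
g(a)=\min_u\bigl\{E(u)+\|\Pi u-a\|^2\bigr\},\qquad a\in Y,
\end{equation}
and define $g_m$ in the same way from $E_m$. The objective is $1$-strongly convex in $u$. Its minimizer $u(a)$ is thus Lipschitz in $a$, and $g$ is $C^1$ with $\nabla g(a)=2(a-\Pi u(a))$. The same holds for $g_m$.

\begin{lemma}\label{lem:reduce}
Let $\bar u$ be a critical point of $E$, and let $\bar a=\Pi\bar u$. If $g$ has the KL property at $\bar a$, then $E$ has it at $\bar u$. An exponent $\theta\ge1/2$ is preserved. The same statements hold for $g_m$ and $E_m$.
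\end{lemma}
\begin{proof}
Let $\xi\in\partial E(u)$ and $a=\Pi u$. Then $\xi$ is a subgradient at $u$ of the objective in \eqref{eq:g}. Strong convexity gives $\|u-u(a)\|\le\|\xi\|$ and
\[
0\le E(u)-g(a)\le\tfrac12\|\xi\|^2,\qquad \|\nabla g(a)\|\le2\|\xi\|.
\]
In particular $g(\bar a)=E(\bar u)$. Let $u$ be close to $\bar u$, with $e=E(u)-E(\bar u)$ positive and small. Either $\|\xi\|^2\ge e$, or $e/2\le g(a)-g(\bar a)\le e$. In the second case $2\psi'(e/2)\|\xi\|\ge1$. So $E$ satisfies the KL inequality with the function $4\psi(e/2)+2\sqrt e$.
\end{proof}

For $q\in Y$, put
\[
W(q)=\max_{u\in K}\bigl\{\langle q,u\rangle-\tfrac12\langle\cL u,u\rangle\bigr\},
\]
and let $u_q$ be the maximizer. Then $p_q=q-2\Pi u_q\in\partial E(u_q)$. Let $\nu_q$ be the multiplier in \eqref{eq:EL}, so that $\cL u_q=q-\nu_q$. We have
\begin{equation}\label{eq:gW}
g(a)=\tfrac12|\T|+\|a\|^2-W(2a)=E(u_{2a})+\tfrac14\|p_{2a}\|^2,\qquad \nabla g(a)=p_{2a}.
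\end{equation}
The map $q\mapsto u_q$ is Lipschitz into $X$. By \eqref{eq:EL} and elliptic estimates, it is continuous into $C^1(\T)$.

We also need the dual formula
\begin{equation}\label{eq:dual}
W(q)=\min_{\nu\in X}\mathcal D(q,\nu)=\mathcal D(q,\nu_q),\qquad \mathcal D(q,\nu)=\tfrac12\langle\cL^{-1}(q-\nu),q-\nu\rangle+\|\nu\|_{L^1}.
\end{equation}
Indeed, $\langle q,u\rangle\le\langle q-\nu,u\rangle+\|\nu\|_{L^1}$ on $K$, which gives $W(q)\le\mathcal D(q,\nu)$. Equality holds for $\nu_q$ because $\langle\nu_q,u_q\rangle=\|\nu_q\|_{L^1}$.

\subsection{Analysis near planar critical points}
\begin{proposition}\label{prop:planar}
Let $\bar u$ be a planar critical point. Then $g$ has the KL property at $\Pi\bar u$ with every exponent $\theta\in(1/2,1)$. If $\bar u$ has a plateau, one can take $\theta=1/2$.
\end{proposition}
\begin{proof}
Let $q$ be close to $2\Pi\bar u$, and write $u,p,\nu$ for $u_q,p_q,\nu_q$. By \eqref{eq:gW}, it suffices to prove $E(u)-E(\bar u)\le C\|p\|^{1/\theta}$. If $\bar u\equiv\pm1$, then $u=\bar u$ by (O3), so we exclude this case.

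\emph{Case 1: there is no plateau.} Here $\bar u=\cos x_1$ solves the unconstrained equation, as in \cite{CSV}. Testing \eqref{eq:EL} with $\bar u$ gives $\langle\nu,\bar u\rangle=\langle p,\bar u\rangle$. On $\{|u|=1\}$ we have $\nu\bar u\ge1/2$, so this set has measure at most $C\|p\|$. For $1<r<2$, an eigenfunction expansion and the embedding $L^r\subset H^{-1}$ yield
\[
E(u)-E(\bar u)=\tfrac12\langle(-\Delta-1)u,u\rangle\le C\|p-\nu\|_{H^{-1}}^2\le C\|p-\nu\|_{L^r}^2\le C\|p\|^{2/r}.
\]
Take $r=2\theta$.

\emph{Case 2: there is a plateau.} Let the layers of $\bar u$ be $\bar t_i<x_1<\bar t_i+\pi$. Consider vectors $t$ in a small closed ball about $\bar t$ that satisfy $t_{i+1}\ge t_i+\pi$ cyclically. Let $U_t$ equal $(-1)^i\cos(x_1-t_i)$ on its $i$th layer and be constant between layers, with the layers numbered so that $U_{\bar t}=\bar u$. Every $U_t$ is a critical point with energy $E(\bar u)$. By \eqref{eq:semi}, it suffices to show
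\begin{equation}\label{eq:EB}
\min_t\|u-U_t\|\le C\|p\|.
\end{equation}

Suppose that this fails along $q_k\to2\Pi\bar u$. Let $t^k\to\bar t$ be the minimizers, and put $e_k=\|u_k-U_{t^k}\|$ and $w_k=(u_k-U_{t^k})/e_k$. Then $p_k/e_k\to0$. Adding the variational inequalities for $u_k$ and $U_{t^k}$ gives $\|\nabla w_k\|^2\le1+o(1)$. After passing to a subsequence, $w_k\rightharpoonup w$ in $H^1$ with $\|w\|=1$. We may also assume that the active set $\mathcal I=\{i:t^k_{i+1}=t_i^k+\pi\}$ does not depend on $k$.

By (O3), $w=0$ on the plateaus of $\bar u$. In each open layer, $\Delta w+w=0$. On the edges of the layers of $U_{t^k}$ we have $U_{t^k}w_k\le0$. Passing to the limit in the traces gives $\bar uw\le0$ on the edges of the layers of $\bar u$.

The $x_2$-average of $w$ solves the equation $y''+y=0$ in each layer, so it takes opposite values at the two edges. Starting from a plateau, we find that it vanishes at every edge. The sign condition then forces $w=0$ on every edge. The first Dirichlet eigenvalue of a layer is $1$ and is simple. Therefore
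\[
w=\sum_i c_i\,\partial_{t_i}U_{\bar t},\qquad \partial_{t_i}U_t=(-1)^i\sin(x_1-t_i)\,\chi_{\{t_i<x_1<t_i+\pi\}}.
\]

Let $i\in\mathcal I$. In a fixed neighborhood of the line $x_1=\bar t_{i+1}$, the multiplier of $U_{t^k}$ vanishes. There $\Delta w_k+w_k=(\nu_k-p_k)/e_k$ and $(-1)^{i+1}\nu_k\ge0$. So $(-1)^{i+1}(\Delta w+w)$ is a nonnegative measure near this line. It equals $c_{i+1}-c_i$ times the length measure on the line, whence $c_{i+1}\ge c_i$.

Thus $(c_i)$ is a feasible direction at $t^k$ for large $k$. Minimality gives $\langle w_k,\sum_ic_i\partial_{t_i}U_{t^k}\rangle\le0$. In the limit $\|w\|^2\le0$, a contradiction. This proves \eqref{eq:EB}.
\end{proof}

\subsection{Analysis near critical points without degenerate points}
We will place all nearby multipliers $\nu_q$ in finitely many analytic families with finitely many parameters. These families may contain other functions as well. This causes no harm, because the minimum in \eqref{eq:dual} is unconstrained.

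For a compact set $\Sigma$ in $\T$ or $\R^2$, let $\cA_\tau(\Sigma)$ be the Banach space of bounded holomorphic functions of $(x_1,x_2)$ on the complex $\tau$-neighborhood of $\Sigma$ that are real at real points. By Montel's theorem, the restriction $\cA_{2\tau}(\Sigma)\to\cA_\tau(\Sigma)$ is compact.

We first treat regular curves. Their stability goes back to Schaeffer \cite{Sc}, but we need analytic dependence. Let $v_0$ solve \eqref{eq:ob}, with $\kappa=\kappa_0$ and analytic $\varphi=\varphi_0>0$, near a closed curve $\Gamma$ of regular points. Extend an analytic parametrization of $\Gamma$ to a conformal embedding $\gamma$ of the cylinder
\[
\{\zeta=\zeta_1+i\zeta_2\in\mathbb C/2\pi\mathbb Z:\ |\zeta_2|<3\delta\},
\]
such that $v_0\circ\gamma>0$ exactly where $\zeta_2>0$. Take $\delta$ so small that the first Dirichlet eigenvalue of the collar $\mathcal C=\gamma(\{|\zeta_2|\le2\delta\})$ exceeds $\kappa_0$. Put $\Gamma^\pm=\gamma(\{\zeta_2=\pm\delta\})$.

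\begin{lemma}\label{lem:regular}
For every small $\tau>0$ there is a real-analytic map $\mathcal R_\Gamma$ into $C^1(\Gamma;\R^2)$, defined near $(v_0,\varphi_0,\kappa_0)$ in $\cA_\tau(\Gamma^+)\times\cA_\tau(\mathcal C)\times\R$ and vanishing at that point, with the following property. Let $(b,\varphi,\kappa)$ be in its domain. Let $v$ solve \eqref{eq:ob} on $\mathcal C$, with $v=0$ on $\Gamma^-$ and $v=b$ on the real $\tau$-neighborhood of $\Gamma^+$. Then the zero set of $v$ in $\gamma(\{-\delta\le\zeta_2\le\delta/2\})$ is the closed region between $\Gamma^-$ and $(\id+\mathcal R_\Gamma(b,\varphi,\kappa))(\Gamma)$.
\end{lemma}
\begin{proof}
Fix $\alpha\in(0,1)$ and let $S=\{0\le\zeta_2\le\delta\}$. For real $h\in C^{1,\alpha}(\R/2\pi\mathbb Z)$, let $\hat h$ be the bounded holomorphic function on $\{\zeta_2>0\}$ whose imaginary part has boundary value $h$ and whose real part has mean zero. The linear map $h\mapsto\hat h$ is bounded into $C^{1,\alpha}(S)$ and into $C^{2,\alpha}(\{\zeta_2=\delta\})$. For small $h$, put $\Phi_h=\gamma\circ(\id+\hat h)$ and solve
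\[
\Delta V=|\Phi_h'|^2(\varphi\circ\Phi_h-\kappa V)\ \text{ in }S,\qquad V|_{\zeta_2=0}=0,\qquad V|_{\zeta_2=\delta}=b\circ\Phi_h .
\]
The coefficients and the source are analytic functions of $(h,b,\varphi,\kappa)$ with values in $C^\alpha$. The boundary value is analytic with values in $C^{2,\alpha}$. By Schauder theory and the choice of $\delta$, the solution $V\in C^{2,\alpha}(S)$ depends analytically on these data. So does
\[
\mathcal F(h,b,\varphi,\kappa)=\partial_2V|_{\zeta_2=0}\in C^{1,\alpha}.
\]

At the base point, $V=V_0=v_0\circ\gamma$ and $\mathcal F=0$. There the derivative of $V$ in the direction $h$ is $\hat h\cdot\nabla V_0$, with $\hat h$ viewed as a vector field. Indeed, this function solves the linearized equation by conformal invariance. It has the required value at $\zeta_2=\delta$, and it vanishes at $\zeta_2=0$ because $\nabla V_0$ does. Hence
\[
D_h\mathcal F[h]=h\,\partial_2^2V_0|_{\zeta_2=0}=|\gamma'|^2(\varphi_0\circ\gamma)\,h .
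\]
This is an isomorphism of $C^{1,\alpha}$. The analytic implicit function theorem gives a solution $h=h(b,\varphi,\kappa)$ of $\mathcal F=0$. Set $\mathcal R_\Gamma=\Phi_h\circ\gamma^{-1}-\id$ on $\Gamma$.

For this $h$, both $V$ and $\nabla V$ vanish at $\zeta_2=0$. Since $V$ is $C^2$-close to $V_0$, it is positive for $\zeta_2>0$. Also $\Phi_h$ is injective on $S$. Thus $\tilde v=V\circ\Phi_h^{-1}$, extended by zero, is a weak solution of \eqref{eq:ob} between $\Gamma^-$ and $\Phi_h(\{\zeta_2=\delta\})$. It has the same boundary values as $v$. On this annulus $d=v-\tilde v$ satisfies
\[
\int|\nabla d|^2-\kappa d^2=-\int\varphi\,(\chi_{\{v>0\}}-\chi_{\{\tilde v>0\}})\,d\le0 .
\]
The choice of $\delta$ gives $d=0$, which proves the lemma.
\end{proof}

Now fix $\bar u\not\equiv\pm1$ such that $\partial E(\bar u)$ contains a constant $\mu$. Integrating \eqref{eq:EL} gives $\int_{\{|\bar u|<1\}}(\bar u+\mu)=0$, so $|\mu|<1$ and (O2) applies. Put $\bar q=\mu+2\Pi\bar u$, so that $u_{\bar q}=\bar u$.

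Assume that $\bar u$ has no degenerate point. By (O2) and compactness, its contact set consists of a compact region $\Lambda_0$ bounded by finitely many analytic curves, and finitely many isolated points $\bar P_j$, $j\ge1$. Either part may be empty. Let $s_0$ be the locally constant sign of $\bar u$ near $\Lambda_0$, and let $s_j=\bar u(\bar P_j)$. The function $1-s_j\bar u$ is analytic near $\bar P_j$, with positive definite Hessian $\mathsf A_j$ at that point. Fix small closed discs $D_j$ about the $\bar P_j$, disjoint from each other and from $\Lambda_0$, on which the Hessian stays positive definite.

For $q$ near $\bar q$, write $\nu_q=\nu^0+\sum_{j\ge1}\nu^j$, where $\nu^j$ is the part in $D_j$. As $q\to\bar q$, the supports lie in shrinking neighborhoods of $\Lambda_0$ and of the $\bar P_j$. By (O3), $\nu^0\to\nu_{\bar q}$ in $L^1$. Put $\rho_j=\|\nu^j\|_{L^1}^{1/2}$, which tends to zero.

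The operator $\cL^{-1}$ is convolution with a function $G$ satisfying $-(\Delta+1)G=\delta_0-2\Pi G$. Hence $G$ is analytic away from $0$. Near $0$,
\[
G(x)=-J(x)\log|x|+G_0(x),
\]
where $J(x)=J_0(|x|)/(2\pi)$, $J_0$ is the Bessel function, and $G_0$ is analytic. On $D_j$ we have
\begin{equation}\label{eq:k}
1-s_ju_q=k_j+G*|\nu^j|,\qquad k_j=1-s_j\Bigl(\cL^{-1}q-\sum_{i\ge0,\ i\ne j}G*\nu^i\Bigr).
\end{equation}
As $q\to\bar q$, the function $k_j$ converges to $1-s_j\bar u$ in $C^2(D_j)$. So it is uniformly convex on $D_j$, and its minimum point $P_j$ tends to $\bar P_j$.

When $\rho_j>0$, define
\[
\sigma_j(z)=|\nu^j|(P_j+\rho_jz),\qquad V_j(z)=\rho_j^{-2}(1-s_ju_q)(P_j+\rho_jz),\qquad \ell_j=\rho_j^2\log\rho_j .
\]
Then $\sigma_j$ is a bounded probability density. The function $V_j$ solves \eqref{eq:ob} with $\kappa=\rho_j^2$ and $\varphi(z)=1+s_jp_q(P_j+\rho_jz)$. By \eqref{eq:k},
\begin{equation}\label{eq:V}
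V_j(z)=T_j(z)-\int J(\rho_j(z-z'))\log|z-z'|\,\sigma_j(z')\,dz',
\end{equation}
where $T_j(z)=\rho_j^{-2}k_j(P_j+\rho_jz)+\int(G_0-J\log\rho_j)(\rho_j(z-z'))\sigma_j(z')\,dz'$. In particular,
\begin{equation}\label{eq:T}
D^2T_j(z)=D^2k_j(P_j+\rho_jz)+\int\bigl(\rho_j^2D^2G_0-\ell_jD^2J\bigr)(\rho_j(z-z'))\,\sigma_j(z')\,dz'.
\end{equation}

\begin{lemma}\label{lem:ellipse}
Let $q\to\bar q$ with $\rho_j>0$. The supports of the $\sigma_j$ stay bounded, and $\sigma_j$ converges weakly to $(\tr\mathsf A_j)\chi_{\Lambda_j}$, where $\Lambda_j$ is a solid ellipse. The quantities $T_j(0)$ and $\nabla T_j(0)$ converge. Moreover, $V_j$ converges locally uniformly to a solution of \eqref{eq:ob} with $\kappa=0$, $\varphi=\tr\mathsf A_j$ and zero set $\Lambda_j$.
\end{lemma}
\begin{proof}
We have $|\nabla G(x)|\le C/|x|$, $|\nu^j|\le2$ and $\|\nu^j\|_{L^1}=\rho_j^2$. Splitting the convolution at distance $\rho_j$ gives $\bigl|\nabla G*|\nu^j|\bigr|\le C\rho_j$. At a contact point in $D_j$ we have $\nabla u_q=0$, so $|\nabla k_j|\le C\rho_j$. By uniform convexity, such a point is within $C\rho_j$ of $P_j$. This bounds the supports.

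By \eqref{eq:T}, $D^2T_j\to\mathsf A_j$ locally uniformly. Since $\nabla k_j(P_j)=0$, we have $\nabla T_j(0)=O(\rho_j|\log\rho_j|)\to0$. The value $T_j(0)$ is bounded, because $V_j$ vanishes on the support of $\sigma_j$. Along a subsequence, $\sigma_j$ therefore converges weakly to a bounded probability density $\sigma$, and $V_j$ converges locally uniformly to
\begin{equation}\label{eq:lim}
V=c+\tfrac12\mathsf A_jz\cdot z-\tfrac1{2\pi}\log|\cdot|*\sigma,\qquad\text{with } V\ge0,\quad \int V\sigma=0 .
\end{equation}

At most one pair $(\sigma,c)$ satisfies \eqref{eq:lim}. For two pairs, $\int(V-\tilde V)(\sigma-\tilde\sigma)\le0$. The left side is the logarithmic energy of $\sigma-\tilde\sigma$, which has compact support and mass zero. It is positive unless $\sigma=\tilde\sigma$, and then $c=\tilde c$.

The solution is classical (see \cite{Sa}). Inside a centered ellipse with semi-axes $a_1,a_2$, the convolution of $\frac1{2\pi}\log|\cdot|$ with its characteristic function equals a constant plus $(a_2z_1^2+a_1z_2^2)/(2a_1+2a_2)$. Diagonalize $\mathsf A_j$, let $a_2:a_1$ be the ratio of its eigenvalues, and let the area be $1/\tr\mathsf A_j$. Call this ellipse $\Lambda_j$. With $\sigma=(\tr\mathsf A_j)\chi_{\Lambda_j}$ and a suitable $c$, we get $V=0$ on $\Lambda_j$. Outside $\Lambda_j$, each pure second derivative of $V$ is bounded and harmonic, with nonnegative boundary values. So $V$ is convex, and it is positive outside $\Lambda_j$. By uniqueness, the whole family converges to this solution.
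\end{proof}

\begin{proposition}\label{prop:definable}
The restriction of $W$ to a small ball about $\bar q$ is definable. If the contact set of $\bar u$ has no isolated point, this restriction is subanalytic.
\end{proposition}
\begin{proof}
Divide the $q$ near $\bar q$ into finitely many classes, according to the set of indices $j\ge1$ with $\rho_j>0$. Fix a class that accumulates at $\bar q$, and discard the other indices $j\geq1$. We construct a family that contains $\nu_q$ for all $q$ in this class close to $\bar q$.

\emph{Step 1: unknowns.} Let $\eta=(\eta_j)_{j\ge0}$, with $\eta_j\in C^1(\partial\Lambda_j;\R^2)$ small. Extend $\eta_j$ by a fixed bounded linear operator to a $C^1$ vector field on $\T$ if $j=0$, and on $\R^2$ otherwise. Put $\Psi_j=\id+\eta_j$. Regard the entries of
\[
\varpi=\Bigl(q,\ p,\ \bigl(P_j,\rho_j,\ell_j,T_j(0),\nabla T_j(0)\bigr)_{j\ge1}\Bigr),\qquad q,p\in Y,
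\]
as finitely many \emph{independent} variables. By Lemma \ref{lem:ellipse}, their values for the actual solution $u_q$, with $p=p_q$, tend to a limit $\bar\varpi$. For $(\eta,\varpi)$ near $(0,\bar\varpi)$, define
\begin{equation}\label{eq:family}
\nu^0=(s_0+p)\chi_{\Psi_0(\Lambda_0)},\qquad \sigma_j(z)=\bigl(1+s_jp(P_j+\rho_jz)\bigr)\chi_{\Psi_j(\Lambda_j)}(z).
\end{equation}
Define $\nu^j$ by $\int\phi\,\nu^j=s_j\rho_j^2\int\phi(P_j+\rho_jz)\sigma_j(z)\,dz$ for test functions $\phi$. Set $\nu(\eta,\varpi)=\sum_{j\ge0}\nu^j$.

\emph{Step 2: an analytic equation.} For each component $\Gamma$ of each $\partial\Lambda_j$, fix a collar as in Lemma \ref{lem:regular}. The collars in $\T$ are chosen disjoint from each other and from all the discs $D_j$. We assign data $(b_\Gamma,\varphi_\Gamma,\kappa_\Gamma)$ as follows.
\begin{itemize}
\item For $j=0$, they are $\bigl(1-s_0(\cL^{-1}q-G*\nu(\eta,\varpi)),\ 1+s_0p,\ 1\bigr)$.
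\item For $j\ge1$, they are $\bigl(V_j,\ 1+s_jp(P_j+\rho_j\,\cdot),\ \rho_j^2\bigr)$. Here $V_j$ is given by \eqref{eq:V}, and $k_j$ by its definition in \eqref{eq:k}. We set $T_j(z)=T_j(0)+\nabla T_j(0)\cdot z+\int_0^1(1-t)\,Q_j(tz)z\cdot z\,dt$, where $Q_j$ is the right side of \eqref{eq:T}.
\end{itemize}
Change variables by $\Psi_i$ in every integral. The integrals are then taken over the fixed sets $\Lambda_i$. No kernel is evaluated at a singularity, since $\Gamma^+$ stays away from the supports and $D_j$ stays away from the support of $\nu^i$ for $i\ne j$. The integrands thus extend to bounded holomorphic functions of the evaluation point and of $(\eta,\varpi)$. For small $\tau$, the map $(\eta,\varpi)\mapsto b_\Gamma$ is therefore real-analytic into $\cA_{2\tau}(\Gamma^+)$. At $(0,\bar\varpi)$, the data are those of $1-s_0\bar u$, or of the limit in Lemma \ref{lem:ellipse}. Hence
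\[
\mathcal T(\eta,\varpi)=\bigl(\mathcal R_\Gamma(b_\Gamma,\varphi_\Gamma,\kappa_\Gamma)\bigr)_\Gamma
\]
is real-analytic, and $\mathcal T(0,\bar\varpi)=0$. Its derivative in $\eta$ is compact, because it factors through the restrictions $\cA_{2\tau}\to\cA_\tau$.

We claim that the actual solutions satisfy
\begin{equation}\label{eq:fixed}
\eta=\mathcal T(\eta,\varpi).
\end{equation}
Near $\Gamma^+$, the functions $1-s_0u_q$ and $V_j$ are given by the same integrals, taken against the actual densities. These densities converge weakly, and their supports lie in shrinking neighborhoods of the $\Lambda_i$. So the functions converge in $\cA_\tau(\Gamma^+)$ as $q\to\bar q$. By (O3), they eventually vanish on compact subsets of the interior of $\Lambda_j$, including $\Gamma^-$. By uniform convergence and Lemma \ref{lem:regular}, the corresponding contact sets are exactly $\Psi_j(\Lambda_j)$, where $\eta$ is obtained by applying the maps $\mathcal R_\Gamma$ to the actual data. Thus \eqref{eq:family} gives the actual densities, and $\nu_q=\nu(\eta,\varpi)$. This proves \eqref{eq:fixed} and shows that $(\eta,\varpi)\to(0,\bar\varpi)$.

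\emph{Step 3: finitely many parameters.} The derivative of $(\eta,\varpi)\mapsto\eta-\mathcal T(\eta,\varpi)$ at $(0,\bar\varpi)$ is Fredholm. Compose this map with a projection onto the range of that derivative, and apply the analytic implicit function theorem. All solutions of \eqref{eq:fixed} near $(0,\bar\varpi)$ then lie on a finite-dimensional analytic manifold. So they have the form $(\eta(\omega),\varpi(\omega))$, where $\omega$ ranges over a small compact cube and the parametrization is analytic near the cube. For those $\omega$ with all $\rho_j(\omega)>0$, let $\nu(\omega)$ be the associated bounded function.

\emph{Step 4: the dual energy.} We show that
\begin{equation}\label{eq:log}
\mathcal D(q,\nu(\omega))=B_0(q,\omega)+\sum_{j\ge1}B_j(\omega)\log\rho_j(\omega)
\end{equation}
with analytic $B_j$. Here $q\in Y$ is independent of $\omega$.

The pieces of $\nu(\omega)$ have disjoint supports and fixed signs. After the changes of variables in Step 2, the $L^1$ norm, the terms containing $q$ and the cross terms $\langle G*\nu^i,\nu^j\rangle$, $i\ne j$, are analytic. For the remaining terms write, near the diagonal,
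\[
\log|\Psi(x)-\Psi(x')|=\log|x-x'|+\frac12\log\frac{(\Psi(x)-\Psi(x'))\cdot(\Psi(x)-\Psi(x'))}{|x-x'|^2}.
\]
The first term is integrable and does not depend on $\Psi$. The quotient is uniformly close to $1$ for complex $\Psi$ that are $C^1$-close to the identity. So the second term is bounded and holomorphic in $\Psi$. It follows that $\langle G*\nu^0,\nu^0\rangle$ is analytic. It also follows that
\[
\langle G*\nu^j,\nu^j\rangle=\rho_j^4\iint G(\rho_j(z-z'))\,\sigma_j(z)\sigma_j(z')\,dz\,dz'
\]
is an analytic function plus $\log\rho_j$ times an analytic function. This proves \eqref{eq:log}.

By \eqref{eq:dual}, $W(q)\le\mathcal D(q,\nu(\omega))$ for every member of every family. For $q$ close to $\bar q$, equality holds for some member of some family. Hence $W$ is locally the minimum of finitely many infima of definable functions, and so it is definable. If there is no isolated contact point, no logarithm occurs in \eqref{eq:log}. Then $W$ is the minimum of an analytic function over a compact cube, and it is subanalytic.
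\end{proof}

For a rectangle, contact points are understood to be those of the extension by even reflection across the sides.

\begin{theorem}\label{thm:KL}
Let $\Omega$ be a flat two-dimensional torus or a rectangle, and let $\epsilon>0$.
\begin{itemize}
\item[\rm(i)] $E$ has the KL property in $L^2(\Omega)$ at every critical point.
\item[\rm(ii)] For $|m|<|\Omega|$, $E_m$ has the KL property at every critical point that has no degenerate point.
\end{itemize}
In both cases there is a KL exponent if the contact set has no isolated point.
\end{theorem}
\begin{proof}
First let $\Omega=\T$. By Lemma \ref{lem:reduce}, it suffices to treat $g$ and $g_m$ at $\bar a=\Pi\bar u$.

(i) Proposition \ref{prop:planar} covers planar $\bar u$. Any other critical point has no degenerate point, by Proposition \ref{prop:structure}. Then \eqref{eq:gW} and Proposition \ref{prop:definable}, with $\mu=0$, show that the $C^1$ function $g$ is definable near $\bar a$. It is subanalytic if there is no isolated contact point. The assertion follows.

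(ii) There is a constant $\mu\in\partial E(\bar u)$. For real $c$ we have
\[
\|u_{2\bar a+c}-\bar u\|^2\le(c-\mu)\Bigl(\int u_{2\bar a+c}-m\Bigr).
\]
For $c\ne\mu$ the left side is positive, because \eqref{eq:EL} determines the constant on the nonempty open set $\{|\bar u|<1\}$. So $\int u_{2\bar a+c}-m$ changes sign at $c=\mu$. Fix a small $r>0$. For $a$ near $\bar a$, continuity gives $c\in[\mu-r,\mu+r]$ with $\int u_{2a+c}=m$. Therefore
\[
g_m(a)=\tfrac12|\T|+\|a\|^2+\max_{|c-\mu|\le r}\{cm-W(2a+c)\}.
\]
We conclude from Proposition \ref{prop:definable} as before.

For a rectangle, even reflection produces a torus made of four copies of $\Omega$. It multiplies energies and squared norms by four. It also maps subgradients of $E$ to subgradients, as one sees by adding the subgradient inequalities for $H$ on the four copies. So the inequality on the torus gives the inequality on the rectangle.
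\end{proof}

\section{The global convergence of the flow and of the splitting scheme}\label{sec:conv}
For every $u(0)\in X$ with $|u(0)|\le1$, equation \eqref{eq:AC} has a unique global solution. For $t>0$ it lies in $K$, its energy is locally absolutely continuous, and $\frac d{dt}E(u)=-\|u'\|^2$ almost everywhere \cite{Br}. The Cahn--Hilliard equation
\begin{equation}\label{eq:CH}
u'=\Delta w,\qquad w\in\partial E(u),\qquad u(0)\in K,\qquad \int u(0)=m,\quad |m|<|\Omega|,
\end{equation}
with periodic or Neumann conditions, is the $H^{-1}$ subgradient flow of $E_m$ \cite{BE}. It satisfies $\frac d{dt}E(u)=-\|u'\|_{H^{-1}}^2=-\|\nabla w\|^2$.

\begin{theorem}\label{thm:conv}
Let $\Omega$ be a flat two-dimensional torus or a rectangle.
\begin{itemize}
\item[\rm(i)] Every solution of \eqref{eq:AC} converges in $H^1(\Omega)$ to a critical point of $E$, and $\int_1^\infty\|u'\|\,dt<\infty$.
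\item[\rm(ii)] Under \eqref{eq:steps}, every sequence generated by \eqref{eq:alg1}--\eqref{eq:alg2} converges in $H^1(\Omega)$ to a critical point of $E$, and $\sum_n\|u^{n+1}-u^n\|<\infty$.
\item[\rm(iii)] If a solution of \eqref{eq:CH} has an $\omega$-limit point without degenerate points, then it converges to that point in $H^1(\Omega)$.
\end{itemize}
\end{theorem}
\begin{proof}
With Theorem \ref{thm:KL} available, the argument is the usual one \cite{Si,ABRS}. Sublevel sets of $E$ are compact in $X$. Suppose that $u_k\to\bar u$ in $X$ and $\dist(0,\partial E(u_k))\to0$. By \eqref{eq:semi} and lower semicontinuity, $\bar u$ is critical and $E(u_k)\to E(\bar u)$. The same holds for $E_m$. Also, convergence in $X$ together with convergence of the energy implies convergence in $H^1$.

(i) Since $u'\in L^2(1,\infty;X)$, there are times $t_k\to\infty$ with $u'(t_k)\to0$ and $u(t_k)\to\bar u$. So $\bar u$ is critical, and $e(t)=E(u(t))-E(\bar u)$ decreases to zero. If $e$ vanishes at a finite time, the solution is stationary afterwards. Otherwise, Theorem \ref{thm:KL} gives
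\[
-\frac d{dt}\psi(e(t))=\psi'(e(t))\|u'(t)\|^2\ge\|u'(t)\|
\]
as long as $u(t)$ stays in the KL neighborhood of $\bar u$. The length travelled from $t_k$ until the first exit is thus at most $\psi(e(t_k))$. For large $k$ there is no exit, and (i) follows.

(ii) By Lemma \ref{lem:decay}, $A_n$ decreases and $\delta_n\to0$. A subsequence of $\{y^n\}$ converges to a critical point $\bar u$, and $e_n=A_n-E(\bar u)$ decreases to zero. If some $e_n$ vanishes, the sequence is eventually constant. Otherwise, put $\tilde\psi(e)=2\psi(e/2)+\sqrt e$.

Let $n$ be large, with $y^n$ in the KL neighborhood. If $E(y^n)-E(\bar u)\ge e_n/2$, then $\psi'(e_n/2)\delta_n\ge c$. If not, then $e_n\le2(A_n-E(y^n))\le C\delta_n^2$. In both cases $\tilde\psi'(e_n)\delta_n\ge c$. Concavity and Lemma \ref{lem:decay} give $\tilde\psi(e_n)-\tilde\psi(e_{n+1})\ge c\,\delta_{n+1}^2/\delta_n$, and hence
\[
\delta_{n+1}\le\tfrac12\delta_n+C\bigl(\tilde\psi(e_n)-\tilde\psi(e_{n+1})\bigr).
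\]
Sum from a large index $n_0$ of the subsequence until the first exit from the neighborhood. This bounds $\sum\delta_{n+1}$ by $\delta_{n_0}+2C\tilde\psi(e_{n_0})$, which tends to zero with $n_0$. Since $\|y^{n+1}-y^n\|\le C\delta_{n+1}$, there is no exit. So $\sum\delta_n<\infty$, and both $y^n$ and $u^n$ converge to $\bar u$ in $X$. Finally $E(u^n)\to E(\bar u)$, by \eqref{eq:alg2} and lower semicontinuity.

(iii) On the compact closure of the orbit, the topologies of $X$ and $H^{-1}$ coincide. Poincar\'e's inequality gives $\dist(0,\partial E_m(u))\le C\|\nabla w\|=C\|u'\|_{H^{-1}}$. Since $u'\in L^2(0,\infty;H^{-1})$, the given limit point is also a limit along times at which this quantity tends to zero. It is therefore a critical point of $E_m$, and its energy is the limiting energy. Now repeat the proof of (i) in $H^{-1}$, using Theorem \ref{thm:KL}(ii).
\end{proof}

\begin{remark}
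The condition in (iii) can be dropped if $u(0)\circ\iota=-u(0)$ for an isometry $\iota$ of $\Omega$. By uniqueness the symmetry persists, so $\frac12(w-w\circ\iota)$ is an element of $\partial E(u)$ with mean zero. Hence $\dist(0,\partial E(u))\le C\|\nabla w\|$, and Theorem \ref{thm:KL}(i) applies.
\end{remark}

\section{Conclusion}\label{sec:end}
On two-dimensional tori and rectangles, the double obstacle energy is a KL function in $L^2$. This gives convergence to equilibrium for the Allen--Cahn flow. For this energy, it also removes the restriction to finite dimensions from the convergence theorem of \cite{SSS}.

Several questions remain open. We do not obtain a KL exponent at critical points with isolated contact points, because of the logarithms in \eqref{eq:log}. Our Cahn--Hilliard result is conditional, because Proposition \ref{prop:structure} uses that the chemical potential vanishes. Domains with curved boundary are not treated. In three dimensions one must also handle singular points whose matrix has rank two, and Lemma \ref{lem:ellipse} does not describe the contact set near such points.

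\begin{thebibliography}{99}\small
\bibitem{AW} H. Abels and M. Wilke. Convergence to equilibrium for the Cahn--Hilliard equation with a logarithmic free energy. \emph{Nonlinear Anal.} 67 (2007), 3176--3193.
\bibitem{ARS} V. Agostiniani, R. Rossi and G. Savar\'e. Singularly perturbed gradient flows and evolution of critical points in infinite dimensions. arXiv:2603.17458.
\bibitem{AE} G. Akagi and M. Efendiev. Allen--Cahn equation with strong irreversibility. arXiv:1801.09450.
\bibitem{AMPV} P. F. Antonietti, B. Merlet, M. Pierre and M. Verani. Convergence to equilibrium for a second-order time semi-discretization of the Cahn--Hilliard equation. \emph{AIMS Math.} 1 (2016), 178--194.
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. \emph{Math. Oper. Res.} 35 (2010), 438--457.
\bibitem{BE} J. F. Blowey and C. M. Elliott. The Cahn--Hilliard gradient theory for phase separation with non-smooth free energy. Part I. \emph{European J. Appl. Math.} 2 (1991), 233--280.
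\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.} 17 (2007), 1205--1223.
\bibitem{Br} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Ca} L. A. Caffarelli. The obstacle problem revisited. \emph{J. Fourier Anal. Appl.} 4 (1998), 383--402.
\bibitem{CGS} L. Caffarelli, N. Garofalo and F. Seg\`ala. A gradient bound for entire solutions of quasi-linear equations and its consequences. \emph{Comm. Pure Appl. Math.} 47 (1994), 1457--1473.
\bibitem{CE} X. Chen and C. M. Elliott. Asymptotics for a parabolic double obstacle problem. \emph{Proc. Roy. Soc. London Ser. A} 444 (1994), 429--445.
\bibitem{CSV} M. Colombo, L. Spolaor and B. Velichkov. On the asymptotic behavior of the solutions to parabolic variational inequalities. \emph{J. Reine Angew. Math.} 768 (2020), 149--182.
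\bibitem{DMM} L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140 (1994), 183--205.
\bibitem{FGS} M. Focardi, M. S. Gelli and E. Spadaro. Monotonicity formulas for obstacle problems with Lipschitz coefficients. \emph{Calc. Var. Partial Differential Equations} 54 (2015), 1547--1573.
\bibitem{Fr} A. Friedman. \emph{Variational Principles and Free-Boundary Problems}. Wiley, 1982.
\bibitem{Gui} C. Gui. Hamiltonian identities for elliptic partial differential equations. \emph{J. Funct. Anal.} 254 (2008), 904--933.
\bibitem{KN} D. Kinderlehrer and L. Nirenberg. Regularity in free boundary problems. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 4 (1977), 373--391.
\bibitem{Ku} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48 (1998), 769--783.
\bibitem{Mo} L. Modica. A gradient bound and a Liouville theorem for nonlinear Poisson equations. \emph{Comm. Pure Appl. Math.} 38 (1985), 679--684.
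\bibitem{Mon} R. Monneau. On the number of singularities for the obstacle problem in two dimensions. \emph{J. Geom. Anal.} 13 (2003), 359--389.
\bibitem{PP} S. Park and R. L. Pego. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281.
\bibitem{PR} P. Pol\'a\v cik and K. P. Rybakowski. Nonconvergent bounded trajectories in semilinear heat equations. \emph{J. Differential Equations} 124 (1996), 472--494.
\bibitem{RH} P. Rybka and K.-H. Hoffmann. Convergence of solutions to Cahn--Hilliard equation. \emph{Comm. Partial Differential Equations} 24 (1999), 1055--1077.
\bibitem{Sa} M. Sakai. Null quadrature domains. \emph{J. Analyse Math.} 40 (1981), 144--154.
\bibitem{Sc} D. G. Schaeffer. A stability theorem for the obstacle problem. \emph{Adv. Math.} 17 (1975), 34--47.
\bibitem{SSS} X. Shen, Z. Shang and H. Sun. A boosted second-order convex splitting algorithm based on gradient flows. arXiv:2411.07661.
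\bibitem{Si} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.} 118 (1983), 525--571.
\bibitem{We} G. S. Weiss. A homogeneity improvement approach to the obstacle problem. \emph{Invent. Math.} 138 (1999), 23--50.
\end{thebibliography}
\end{document}
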